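# A SHORT PROOF OF POLYNOMIALITY FOR SALAHI'S MEHROTRA-TYPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahi proved that a feasible version of Mehrotra's predictor-corrector algorithm for linear optimization, with his adaptive barrier parameter and no safeguards, stops after $O(n^2\log((x^0)^Ts^0/\epsilon))$ iterations. The algorithm starts and stays in the negative infinity norm neighborhood with parameter $1/\tau$, for a fixed $\tau>4$. We give a short, self-contained proof. Completing a square shows that the corrector is a multiple of an ordinary Newton direction toward a positive target, so the second-order correction needs no separate analysis. The argument doubles the guaranteed step size. It also proves the $O(n\log((x^0)^Ts^0/\epsilon))$ bound stated by Salahi for a modified corrector.

*MSC(2020):* Primary: 90C05, 90C51.

*Keywords:* Linear optimization, interior-point methods, Mehrotra-type algorithm, iteration complexity.

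## 1. Introduction

Mehrotra's predictor-corrector algorithm [3] is the basis of many interior-point codes, but its second-order correction complicates the worst-case analysis. Salahi, Peng and Terlaky [7] exhibited very short steps in a feasible version of the method and obtained a polynomial bound by adding safeguards. Salahi and Terlaky [8] obtained polynomiality by delaying the choice of the barrier parameter. Salahi [6] then showed that no safeguard is needed if this parameter is a root of a logarithmic equation. A rule of the same kind has since been used, with another corrector, for linear complementarity problems [10].

The proof in [6] separates the componentwise products of the predictor by sign and controls the positive ones through [7, Lemma A.1]. Its main ingredient is a Euclidean norm estimate for the products of the corrector, derived from [7, Lemma 3.1]. Here we prove the main results of [6], Theorems 2.7 and 2.8, without the sign separation and without that estimate. We use one elementary identity twice. For the predictor, it turns Mehrotra's correction into part of a positive target. For the corrector, it bounds the error of a Newton step toward that target. No outside result is needed.

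The identity is classical, as are the bounds that it gives for Newton directions; see [4, 5]. Newton steps toward positive targets come from target-following methods [1]. Comparing a linear gain with a quadratic loss is the usual long-step argument [2, 9]. Our contribution is to absorb the correction into the target, as in (2.4) below, which reduces Salahi's theorem to that argument.

We first fix the setting. Let $A\in R^{m\times n}$ have rank $m$, and consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F^0$ be the set of feasible triples $(x,y,s)$ with $x,s>0$. Products, quotients and inequalities of vectors are componentwise, and $e$ is the vector of ones. The arithmetic and geometric means of $xs$ are

$$\mu_g=\frac{x^Ts}{n},\qquad \mu_h=(x_1s_1\cdots x_ns_n)^{1/n}.$$

Throughout, $\tau\ge4$ is a constant, $\gamma=1/\tau$, and

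$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F^0:\ xs\ge\gamma\mu_g e\}.$$

At a point of $\mathcal F^0$, every $r\in R^n$ determines a unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{1.1}$$

The first two equations give $\Delta x^T\Delta s=0$. The predictor $(\Delta x^a,\Delta y^a,\Delta s^a)$ is the solution for $r=-xs$. Mehrotra's corrector $(\Delta x,\Delta y,\Delta s)$ with barrier parameter $\mu$ is the solution for

$$r=\mu e-xs-\Delta x^a\Delta s^a. \tag{1.2}$$

We write $(x(\alpha),y(\alpha),s(\alpha))=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ and $\mu_g(\alpha)=x(\alpha)^Ts(\alpha)/n$. These points satisfy the equality constraints, and $x(\alpha)s(\alpha)=xs+\alpha r+\alpha^2\Delta x\Delta s$. Both $\Delta x\Delta s$ and $\Delta x^a\Delta s^a$ have sum zero, so

$$\mu_g(\alpha)=(1-\alpha)\mu_g+\alpha\mu. \tag{1.3}$$

## 2. Analysis of the adaptive barrier parameter

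Salahi's barrier parameter $\mu_t$ is the smaller positive root of

$$f(\mu):=\frac{\mu_g}{\mu}+\log\frac{\mu}{\mu_h}-\tau=0. \tag{2.1}$$

The first lemma locates this root. It replaces Lemmas 2.1, 2.2 and 2.4 of [6].

**Lemma 2.1.** *If $(x,y,s)\in\mathcal N_\infty^-(\gamma)$, then $\mu_t$ exists and $\gamma\mu_g/2\le\mu_t\le\gamma\mu_g$.*

*Proof.* The function $f$ is strictly decreasing on $(0,\mu_g]$. Since $\gamma\mu_g\le\mu_h\le\mu_g$, we have

$$f(\gamma\mu_g/2)\ge\tau-\log(2\tau)>0,\qquad f(\gamma\mu_g)=\log(\gamma\mu_g/\mu_h)\le0.$$

Hence the smallest positive root lies between these two points. □

The algorithm of [6] can now be stated.

---

**Algorithm 1**

**Input:** $\tau\ge4$; $\epsilon>0$; $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$, where $\gamma=1/\tau$.

**While** $x^Ts\ge\epsilon$:

- **Predictor step.** Solve (1.1) with $r=-xs$.
- **Corrector step.** Solve (1.1) with $r$ given by (1.2) and $\mu=\mu_t$. Find the largest $\alpha_c\in[0,1]$ with $(x(\alpha_c),y(\alpha_c),s(\alpha_c))\in\mathcal N_\infty^-(\gamma)$, and move to that point.

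**End**

---

The largest step exists: by (1.3), $\mu_g(\alpha)\ge\mu_t>0$ on $[0,1]$, so the admissible steps form a closed set containing $0$.

The next lemma is the identity that we use twice.

**Lemma 2.2.** *Let $(x,y,s)\in\mathcal F^0$ and $v=xs$. For any $r$, the solution of (1.1) satisfies*

$$\Delta x\Delta s=\frac{r^2}{4v}-z,\qquad\text{where}\quad z\ge0,\quad e^Tz=\frac14\sum_{j}\frac{r_j^2}{v_j}. \tag{2.2}$$

*In particular, $\Delta x_i\Delta s_i\ge-\frac14\sum_j r_j^2/v_j$ for every $i$.*

*Proof.* Take $z=(s\Delta x-x\Delta s)^2/(4v)$. The identity follows by expanding the squares. Summing it and using $\Delta x^T\Delta s=0$ gives $e^Tz$. Finally, $\Delta x_i\Delta s_i\ge-z_i\ge-e^Tz$. □

**Theorem 2.3.** *Let $\tau\ge4$ and $(x,y,s)\in\mathcal N_\infty^-(\gamma)$. Along the corrector of Algorithm 1, the point $(x(\alpha),y(\alpha),s(\alpha))$ lies in $\mathcal N_\infty^-(\gamma)$ for all $0\le\alpha\le1/(\tau^2n^2)$. Consequently,*

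$$\alpha_c\ge\frac1{\tau^2n^2}.$$

*Proof.* Dividing $c,y,s$ by $\mu_g$ does not change the admissible steps, so assume $\mu_g=1$. Then $v=xs$ satisfies $v\ge\gamma e$ and $e^Tv=n$. By Lemma 2.1, $\gamma/2\le\mu_t\le\gamma\le1/4$.

Lemma 2.2 with $r=-v$ gives

$$\Delta x^a\Delta s^a=\frac v4-z,\qquad z\ge0,\qquad e^Tz=\frac n4. \tag{2.3}$$

Thus the right-hand side (1.2) of the corrector is

$$r=u-\tfrac54v,\qquad\text{where}\quad u=\mu_te+z>0. \tag{2.4}$$

In other words, the corrector is $5/4$ times the Newton direction toward the target $xs=\frac45u$. The mean of $u$ is $\bar u=\mu_t+\frac14\in[\frac14,\frac12]$, and

$$u_i-\gamma\bar u\ge(1-\gamma)\mu_t-\frac\gamma4\ge\frac\gamma8. \tag{2.5}$$

Since $u$ is positive, $\sum_ju_j^2\le(n\bar u)^2\le n^2/4$. Hence

$$\sum_j\frac{r_j^2}{v_j}=\sum_j\frac{u_j^2}{v_j}-\frac52n\bar u+\frac{25}{16}n\le\frac{\tau n^2}4+n\le\frac{\tau n^2}2,$$

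and Lemma 2.2, now applied to the corrector, gives $\Delta x_i\Delta s_i\ge-\tau n^2/8$.

By (2.4), $x(\alpha)s(\alpha)=(1-\frac54\alpha)v+\alpha u+\alpha^2\Delta x\Delta s$. Subtracting $\gamma$ times the mean, we obtain, for $0\le\alpha\le1/(\tau^2n^2)$,

$$
\begin{aligned}
x_i(\alpha)s_i(\alpha)-\gamma\mu_g(\alpha)
&=(1-\tfrac54\alpha)(v_i-\gamma)+\alpha(u_i-\gamma\bar u)+\alpha^2\Delta x_i\Delta s_i\\
&\ge\frac\alpha8\left(\gamma-\alpha\tau n^2\right)\ge0.
\end{aligned}\tag{2.6}
$$

As $\mu_g(\alpha)>0$, no component of $x(\alpha)$ or $s(\alpha)$ vanishes on this interval. By continuity, they all remain positive. □

**Theorem 2.4.** *Let $\tau\ge4$, $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\epsilon<(x^0)^Ts^0$. Then Algorithm 1 reaches a feasible point with $x^Ts<\epsilon$ in at most*

$$\left\lceil\frac43\,\tau^2n^2\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil$$

*iterations. For fixed $\tau$, this is $O\big(n^2\log((x^0)^Ts^0/\epsilon)\big)$.*

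*Proof.* By (1.3), Lemma 2.1 and Theorem 2.3, each iteration multiplies $x^Ts$ by

$$1-\alpha_c\left(1-\frac{\mu_t}{\mu_g}\right)\le1-\frac3{4\tau^2n^2}<\exp\left(-\frac3{4\tau^2n^2}\right).$$

The bound follows. □

**Remark 2.5.** Theorem 2.7 of [6] gives $\alpha_c\ge1/(2\tau^2n^2)$ for $\tau>4$, so Theorems 2.3 and 2.4 contain both main results of that paper. The restriction $\alpha_c\le1$ is immaterial, since the last proof applies to any admissible step of size at least $1/(\tau^2n^2)$.

## 3. The modified corrector step

Let $\alpha_a$ be the largest $\alpha$ with $(x+\alpha\Delta x^a,\,s+\alpha\Delta s^a)\ge0$. Following [7], one may replace (1.2) by

$$r=\mu_te-xs-\alpha_a\Delta x^a\Delta s^a. \tag{3.1}$$

Equation (1.3) still holds. It is stated in [6], by analogy with [7] and without proof, that this change saves a factor of $n$. This additional claim follows from the same argument with one more inequality.

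**Theorem 3.1.** *Under the assumptions of Theorem 2.4, Algorithm 1 with (3.1) in place of (1.2) has $\alpha_c\ge1/(4\tau n)$ at every iteration. It stops after at most*

$$\left\lceil\frac{16}3\,\tau n\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil$$

*iterations.*

*Proof.* Assume $\mu_g=1$, take $v$ and $z$ as in (2.3), and put $\theta=\alpha_a$. The componentwise products at the predicted point are

$$(1-\theta)v+\theta^2(v/4-z)\ge0.$$

Summing gives $\theta\le1$. Rearranging gives the additional inequality

$$\theta^2z\le(1-\theta/2)^2v\le v. \tag{3.2}$$

Now $r=u-\kappa v$, where $u=\mu_te+\theta z$ and $\kappa=1+\theta/4$. The mean of $u$ is $\bar u=\mu_t+\theta/4$, so (2.5) remains valid. By (3.2),

$$\sum_j\frac{u_j^2}{v_j}\le2\sum_j\frac{\mu_t^2}{v_j}+2\sum_j\frac{\theta^2z_j^2}{v_j}\le2\gamma n+2e^Tz\le n.$$

Since $\bar u\ge\theta/4$, it follows that

$$\sum_j\frac{r_j^2}{v_j}\le n-2\kappa n\bar u+\kappa^2n\le n+\left(1-\frac{\theta^2}{16}\right)n\le2n.$$

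Lemma 2.2 therefore gives $\Delta x_i\Delta s_i\ge-n/2$. The identity in (2.6), with $\kappa$ in place of $5/4$, yields

$$x_i(\alpha)s_i(\alpha)-\gamma\mu_g(\alpha)\ge\frac\alpha8(\gamma-4\alpha n)\ge0\qquad\text{for }0\le\alpha\le\frac1{4\tau n}.$$

Positivity follows by continuity as before. Each iteration thus multiplies $x^Ts$ by at most $1-3/(16\tau n)$, which gives the iteration bound. □

## 4. Concluding remarks

By (2.3), Mehrotra's correction $-\Delta x^a\Delta s^a$ is a nonnegative vector of known sum minus $xs/4$. The first part joins the target of the Newton step, and the second only rescales the step. This is what allows the ordinary long-step argument to prove Salahi's theorem. Equation (2.1) enters only through Lemma 2.1, so all the bounds above hold for any rule that chooses the barrier parameter in $[\mu_g/(2\tau),\,\mu_g/\tau]$, with $\tau\ge4$. The algorithm itself is unchanged, and we refer to [6] for its computational behavior.

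## References

[1] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Annals of Operations Research* **62** (1996) 197–231.

[2] M. Kojima, S. Mizuno and A. Yoshise, A primal-dual interior point algorithm for linear programming, in: N. Megiddo, editor, *Progress in Mathematical Programming*, Springer, New York, (1989), pp. 29–47.

[3] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM Journal on Optimization* **2** (1992) 575–601.

[4] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Mathematics of Operations Research* **18** (1993) 964–981.

[5] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, revised ed., Springer, (2005).

[6] M. Salahi, New barrier parameter updating technique in Mehrotra-type algorithm, *Bulletin of the Iranian Mathematical Society* **36**(2) (2010) 99–108.

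[7] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM Journal on Optimization* **18** (2007) 1377–1397.

[8] M. Salahi and T. Terlaky, Postponing the choice of the barrier parameter in Mehrotra-type predictor-corrector algorithms, *European Journal of Operational Research* **182** (2007) 502–513.

[9] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, (1997).

[10] Y. Zhou, M. Zhang and F. Huang, A Mehrotra-type algorithm with logarithmic updating technique for $P_*(\kappa)$ linear complementarity problems, *Italian Journal of Pure and Applied Mathematics* **50** (2023) 682–695.
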